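# A UNIFORM BOUND FOR THE SECOND PERIODIC SOLUTION OF A CONVEX HAMILTONIAN INCLUSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $K$ be a compact convex subset of $\mathbf R^{2n}$ with $0$ in its interior, and let $H$ be its gauge. Motion on the boundary of $K$ is governed by the Hamiltonian inclusion

$$(1.1)\qquad(-\dot p,\dot x)\in\partial H(x,p),\qquad H(x,p)=1 .$$

In [**3**, § 5] Clarke obtained a periodic solution of (1.1) by optimizing the action subject to a differential inclusion. His argument needs no regularity of $K$. It also bounds the period in terms of the radius of a ball containing $K$.

Our main purpose is to show that the existence of a *second* periodic solution can be controlled by equally crude data. If $n\ge2$ and $K$ lies between the balls of radii $r$ and $\kappa r$ about $0$, then (1.1) has two periodic solutions with different images and with periods at most $\Lambda(n,\kappa)r^2$. Neither smoothness nor curvature enters. Ellipsoids mark the limits of this improvement: $\Lambda(n,\kappa)$ is at least $2\pi\kappa^2$, and for $n=2$ there need be no third solution. The proof uses compactness and gives no numerical value for $\Lambda$.

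Such a bound does not follow from knowing that each body has two solutions, since solutions can disappear under perturbation. The difficult bodies are those which contain a piece of a circumscribed cylinder. They carry a continuum of shortest solutions, of which a nearby body may retain only one. For these we find a different solution, which survives every small convex perturbation.

The theorem is stated in § 2 and proved in §§ 2–5. In § 6 we turn to the other main result of [**3**, § 5], the Hamiltonian inclusion for integral costs. We show by an example that its calmness hypothesis cannot be omitted.

For $C^2$ boundaries of positive curvature, the existence of two solutions is due to Ekeland and Lassoued [**10**], Ekeland and Hofer [**8**] and Szulkin [**16**]. Long and Zhu [**14**] obtained $[n/2]+1$ solutions, and Çineli, Ginzburg and Gürel [**2**] obtained $n$ on smooth dynamically convex hypersurfaces. These arguments use the indices of the linearized flow, and we know of no bound derived from them that is independent of the curvature. Ekeland and Lasry [**9**] obtain $n$ solutions of controlled period, but only for $\kappa<\sqrt2$. For smooth boundaries in $\mathbf R^4$ the method of [**6**] can presumably be made quantitative. For $n\ge3$ our bound appears to be new even for smooth boundaries of positive curvature.

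Several ideas below are borrowed. Spreading a variation over many turns of an orbit comes from the theory of closed geodesics [**1**] [**12**], and locating critical points by invariant sets is a standard device [**13**]. Shortest solutions on nonsmooth bodies, including their translates and the cutting of their arcs, are studied in [**11**] [**15**].

**2. The second periodic solution.**

2.1. *Statement of the problem.* Write $z=(x,p)$, $Jz=(-p,x)$ and $\omega(z,v)=z\cdot Jv$. The $\omega$-orthogonal complement of a set $S$ is denoted $S^\omega$. For a nonempty compact convex set $C$, put

$$N_C(v)=\max\{\omega(z,v):z\in C\}.$$

A *body* is a compact convex set with $0$ in its interior. An *orbit* of the body $K$ is a periodic solution of (1.1). Equivalently, it is a periodic Lipschitz function $z$ such that

$$(2.1)\qquad z(t)\in K,\qquad N_K(\dot z(t))\le1,\qquad\omega(z(t),\dot z(t))=1\quad\text{a.e.}$$

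Periods need not be minimal. A *shift* of $z$ is a function $z(\cdot+\tau)$. A *shortest orbit* is one having the least period among all orbits. It is a simple closed curve, since a closed subarc would be an orbit of smaller period.

2.2. *Statement of the theorem.* Let $\mathbf B$ be the closed unit ball.

THEOREM 2.1. *For each $n\ge2$ and $\kappa\ge1$ there is a finite number $\Lambda(n,\kappa)$ with the following property. If $K\subset\mathbf R^{2n}$ is a body with $r\mathbf B\subset K\subset\kappa r\mathbf B$, and $\gamma$ is a shortest orbit of $K$, then $K$ has an orbit of period at most $\Lambda(n,\kappa)r^2$ whose image is not contained in that of $\gamma$.*

*Remark.* Suppose the numbers $R_i^2$ are pairwise incommensurable. The only orbits of the ellipsoid $\sum(x_i^2+p_i^2)/R_i^2\le1$ are then the $n$ coordinate circles, with minimal periods $2\pi R_i^2$. Taking $R_1=1$ and the other radii near $\kappa$ gives $\Lambda(n,\kappa)\ge2\pi\kappa^2$. The same example excludes a third orbit when $n=2$. We do not decide whether a third orbit must exist when $n\ge3$.

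2.3. *The variational principle.* This subsection and § 3 are valid for $n=1$ as well.

A *loop* is an absolutely continuous map $z:\mathbf R/\mathbf Z\to\mathbf R^{2n}$ of mean zero, normed by $\|z\|=\int|\dot z|$. Set

$$\ell_C(z)=\int N_C(\dot z),\qquad B(z,h)=\int\omega(z,\dot h),\qquad A(z)=B(z,z),$$

and, when $A(z)>0$,

$$\rho_C(z)=\ell_C(z)^2/A(z).$$

Any absolutely continuous closed curve is regarded as a loop by rescaling time and subtracting the mean; this does not affect these quantities. The functional $\ell_C$ is sublinear, increases with $C$, and is unchanged when $C$ is translated. The form $B$ is symmetric, and

$$(2.2)\qquad|B(z,h)|\le\|h\|\sup|z|.$$

Hence $A$ is continuous under uniform convergence with bounded lengths.

Given a body $K$, define

$$X=\{z:\ell_K(z)\le1\},\qquad X_0=\{z:N_K(\dot z)\le1\text{ a.e.}\},$$

$$G(z)=\sup_{h\in X}B(z,h)-A(z)\qquad(z\in X).$$

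We give $X$ the norm topology. We give its subset $X_0$, which is the feasible set of [**3**] up to translation, the uniform topology; it is then compact. The functions $A$ and $G\ge0$ are continuous in both cases. A point of $X_0$ is *stationary* if $A>0$ and $G=0$ there.

A change of time leads from $X\setminus\{0\}$ to $X_0$. Define $\varphi$ by

$$\dot\varphi=N_K(\dot z)/\ell_K(z),\qquad\int_0^1(\varphi(t)-t)\,dt=0.$$

Since $N_K(z(t)-z(s))\le\varphi(t)-\varphi(s)$ for $s\le t$, there is a unique $z^*\in X_0$ for which $z^*\circ\varphi-z$ is constant. The map $z\mapsto z^*$ commutes with shifts. It is continuous, by uniqueness and the compactness of $X_0$. Since $B(z^*,h)=B(z,h\circ\varphi)$ and $\ell_K(h\circ\varphi)=\ell_K(h)$, we have

$$(2.3)\qquad A(z^*)=A(z),\qquad G(z^*)\le G(z).$$

LEMMA 2.1. *Let $z$ be continuous on $[0,1]$, let $a>0$, and suppose that $\int\omega(z,u)\le a\int N_K(u)$ for every $u\in L^1$ of mean zero. Then the compact convex set*

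$$M=\{m:z(t)+m\in aK\text{ for all }t\}$$

*is nonempty, and for every vector $e$,*

$$(2.4)\qquad\inf\Big\{\int_0^1[aN_K(u)-\omega(z,u)]\,dt:\int_0^1u\,dt=e\Big\}=N_M(e).$$

*Proof.* The left side is convex and positively homogeneous in $e$, is less than $+\infty$, and vanishes at $0$. It is therefore finite, and is the maximum of its linear minorants. The function $\omega(m,\cdot)$ is such a minorant exactly when $\int\omega(z+m,u)\le a\int N_K(u)$ for all $u\in L^1$, that is, when $m\in M$. ∎

If $z$ is stationary and $a=A(z)$, the lemma applies. For $m\in M$ we have $\omega(z+m,\dot z)\le a$ a.e., and integration shows that equality holds. Thus

$$(2.5)\qquad t\mapsto(z(at)+m)/a\quad\text{is an orbit of period }1/a.$$

For a prime $q$, the group $\mathbf Z_q$ acts on loops through the shift by $1/q$. The word "equivariant" refers to this group.

LEMMA 2.2. *There is a continuous equivariant map $h:\{z\in X:G(z)>0\}\to X$ such that*

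$$(2.6)\qquad B(z,h(z))\ge A(z)+G(z)/2.$$

*There are also a number $c>0$ and a continuous equivariant map $\Phi:X\to X$ such that*

$$(2.7)\qquad A(\Phi(z))\ge A(z)+cG(z)^2.$$

*Proof.* Locally a constant $h$ satisfies (2.6). The inequality is preserved by a partition of unity and by averaging over the group. Since $X$ is bounded, there is a constant $C$ such that

$$A(z+t(h(z)-z))\ge A(z)+tG(z)-Ct^2\qquad(0\le t\le1).$$

Take $\Phi(z)=z+2cG(z)(h(z)-z)$ with $c$ small, and $\Phi(z)=z$ where $G(z)=0$. ∎

By (2.3) and (2.7), a maximizer of $A$ on $X_0$ is stationary. It yields an orbit of period $\min\rho_K$. Conversely, an orbit of period $T$ has $\rho_K=T$. We have recovered Clarke's theorem [**3**] [**4**]: shortest orbits exist, and their period is $\min\rho_K$.

LEMMA 2.3. *If the image of an orbit $y$ is contained in that of a simple orbit $\gamma$, then $y$ is a shift of $\gamma$.*

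*Proof.* Write $y=\gamma\circ\theta$ with $\theta$ real and continuous. On an interval $[s,t]$, let $\theta_k$ be piecewise linear interpolations of $\theta$ with mesh tending to $0$. For large $k$, each piece of $\gamma\circ\theta_k$ is constant or injective, and lies in the image of the corresponding piece of $y$. It is therefore no longer than that piece. Thus $\gamma\circ\theta_k\to y$ uniformly with bounded lengths, and the line integrals of $\omega(z,dz)$ converge. By (2.1) this gives $\theta(t)-\theta(s)=t-s$. ∎

2.4. *Reduction to a convergent sequence.* Suppose that Theorem 2.1 fails for some $n$ and $\kappa$. Dilating a body by $s$ multiplies its periods by $s^2$, and $\min\rho_K$ lies between the corresponding values for the two balls. By rescaling, compactness and Lemma 2.3, we obtain bodies $K_j$ with shortest orbits $\gamma_j$ of period $1$ such that

(a) $K_j$ converges to a body $K$ in the Hausdorff metric, and $\gamma_j\to\gamma$ uniformly;

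(b) every orbit of $K_j$ having a period at most $j$ is a shift of $\gamma_j$.

The ratio $\rho_{K_j}/\rho_K$ tends to $1$ uniformly, so $\min\rho_K=1$. The limit $\gamma$ lies in $K$ and satisfies $N_K(\dot\gamma)\le1$ and $A(\gamma)=1$. It is therefore a shortest orbit of $K$. We shall show that (a) and (b) are incompatible.

**3. Bodies with only one short orbit.** Let the generator of $\mathbf Z_q$ act on the $k$th coordinate of $\mathbf C^{q-1}$ by multiplication by $e^{2\pi ik/q}$. Since $q$ is prime, this action is free away from $0$.

LEMMA 3.1. *Suppose that a body $K$ has a shortest orbit $\gamma$ of period $1$, and that every orbit having a period less than $q$ is a shift of $\gamma$. Then for each $b\in(0,q)$ there is a bounded continuous equivariant map*

$$\Psi:\{z:A(z)>0\}\to\mathbf C^{q-1}$$

*which does not vanish where $\rho_K\le b$.*

*Proof.* By (2.5), a stationary point with $A>1/q$ belongs to one of the circles $\Gamma_1,\dots,\Gamma_{q-1}$. Here $\Gamma_k$ consists of the loops determined by $t\mapsto\gamma(kt+\tau)/k$, and $A=1/k$ on $\Gamma_k$. Define $\psi_k=e^{2\pi i\tau}$ on $\Gamma_k$. By Tietze's theorem and averaging, $\psi_k$ extends continuously to $X_0$ so that

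$$\psi_k(z(\cdot+1/q))=e^{2\pi ik/q}\psi_k(z).$$

Let $X^+=\{z\in X:A(z)>0\}$. We prove the following by induction for $k\le q-1$: for each $a>1/(k+1)$ there is a bounded continuous equivariant map $X^+\to\mathbf C^k$ without zeros on $\{A\ge a\}$. For $k=0$ that set is empty.

Let $k\ge1$. On the compact subset of $X_0$ where $\psi_k=0$ and $A\ge1/k$, we have $A+cG^2>1/k$. Hence there are numbers $a''<1/k<a'$ such that, in $X_0$,

$$\psi_k=0\text{ and }A\ge a''\quad\text{imply}\quad A+cG^2\ge a'.$$

The part of $X_0$ where $a\le A\le a''$ contains no stationary point, so $G$ is bounded away from $0$ there. By (2.3) and (2.7), some iterate $\Phi^l$ maps $\{z\in X:A\ge a\}$ into $\{A\ge a''\}$.

Let $\Psi'$ be the map already obtained for $k-1$ and $a'$, and consider

$$z\mapsto\big(\Psi'(\Phi^{l+1}z),\ \psi_k((\Phi^lz)^*)\big).$$

If $A(z)\ge a$ and the last coordinate vanishes, then $A(\Phi^{l+1}z)\ge a'$, so the first entry does not vanish. This completes the induction.

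To obtain $\Psi$, take $k=q-1$ and $a=1/b$, and evaluate at $z/\ell_K(z)$. ∎

We shall combine the lemma with the following form of the Borsuk–Ulam theorem [**7**].

(BU) *A continuous map between spheres of the same dimension which commutes with free linear actions of $\mathbf Z_q$ has nonzero degree.*

**4. Variations of a multiply traversed orbit.** From now on $K$ and $\gamma$ are the limits of § 2.4.

4.1. *The cost of a drift.* Choose $\theta\in(0,1)$ such that

$$\int_0^\theta\omega(\gamma-\gamma(0),\dot\gamma)\,dt=\tfrac12,$$

and put $d=\gamma(\theta)-\gamma(0)\ne0$. Since $A(\gamma)=1$ and $\omega(d,d)=0$, we also have $\int_\theta^1\omega(\gamma-\gamma(\theta),\dot\gamma)\,dt=\frac12$. Define

$$M=\{m:\gamma(t)+m\in K\text{ for all }t\},$$

$$\beta=\inf\{\ell_M(w):w\text{ is a loop in }d^\omega,\ A(w)=1\}.$$

Because $n\ge2$, the form $\omega$ does not vanish on the hyperplane $d^\omega$. Thus $0\le\beta<\infty$. Put $\sigma_1=2\beta+1$.

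Let $\eta>0$ be given, and set $\varepsilon=\eta/(8\sigma_1)$. By density there is a piecewise linear loop $w$ in $d^\omega$ with $A(w)=1$ and $\ell_M(w)\le\beta+\varepsilon$. Let $\dot w=e_i$ on the interval $I_i$, of length $t_i$. Formula (2.4), with $z=\gamma$ and $a=1$, supplies functions $u_i$ such that

$$\int_0^1u_i=e_i,\qquad\int_0^1[N_K(u_i)-\omega(\gamma,u_i)]\le N_M(e_i)+\varepsilon.$$

The numbers $L=\sum t_i\int N_K(u_i)$ and $L'=\sum t_i\int\omega(\gamma,u_i)$ then satisfy

$$(4.1)\qquad L-L'\le\beta+2\varepsilon.$$

These choices remain fixed while the prime $q$ tends to infinity.

4.2. *Construction of the family.* We vary $\gamma$ on $[0,q]$ in two ways.

The first variation rescales its $2q$ arcs. Let $F$ be the space of step functions $f$ on $\mathbf R/q\mathbf Z$ with values $f_k$ on $[k,k+\theta)$ and $f_k'$ on $[k+\theta,k+1)$, where $\sum f_k=\sum f_k'=0$. Put $|f|^2=\sum(f_k^2+f_k'^2)$. The space $F$ has dimension $2q-2$, and the unit shift generates an action of $\mathbf Z_q$ which is free away from $0$. The curve

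$$\xi(t)=\int_0^tf\dot\gamma$$

is closed, and lies on the line $\mathbf Rd$ at all the times $k$ and $k+\theta$. By the choice of $\theta$, the two arcs in the $k$th turn contribute $f_k^2/2$ and $f_k'^2/2$ to $A(\xi)$. Hence

$$(4.2)\qquad A(\xi)=\tfrac12|f|^2,\qquad B(\gamma,\xi)=\int_0^qf=0.$$

The second variation drifts slowly along $w$. Let $t_{ik}$ be the length of $I_i\cap[k/q,(k+1)/q]$, and define

$$\zeta(0)=w(0),\qquad\dot\zeta(t)=\sum_it_{ik}u_i(t-k)\quad(k\le t<k+1).$$

Then $\zeta(k)=w(k/q)$, and the length of $\zeta$ on each $[k,k+1]$ is $O(1/q)$. Thus $\zeta(q\,\cdot)\to w$ uniformly with bounded lengths, and

$$(4.3)\qquad\ell_K(\zeta)\le L,\qquad B(\gamma,\zeta)=L',\qquad A(\zeta)=1+o(1).$$

Since $\xi(k)\in\mathbf Rd$ and $\zeta(k+1)-\zeta(k)\in d^\omega$, the two variations hardly interact:

$$(4.4)\qquad|B(\xi,\zeta)|=\Big|\sum_k\int_k^{k+1}\omega(\xi-\xi(k),\dot\zeta)\Big|\le\frac Cq\sum_k(|f_k|+|f_k'|)=O(|f|/\sqrt q).$$

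Let

$$Q=\{(f,\sigma):|f|\le\tfrac12,\ 0\le\sigma\le\sigma_1\},$$

and let $y(f,\sigma)$ be the loop determined by $\gamma+\xi+\sigma\zeta$. The map $y$ is continuous, and $f\mapsto y(f,0)$ is equivariant. Since $1+f>0$, we have $\ell_K(\gamma+\xi)=q$. It follows from (4.2)–(4.4) that, uniformly on $Q$,

$$(4.5)\qquad\ell_K(y)\le q+\sigma L,\qquad A(y)=q+\tfrac12|f|^2+2\sigma L'+\sigma^2+o(1).$$

For bounded $s,t$ we have $(q+s)^2/(q+t)=q+2s-t+O(1/q)$. Using (4.1), we conclude that for all large $q$,

$$(4.6)\qquad\rho_K(y(f,\sigma))\le q-\tfrac12|f|^2+2\beta\sigma-\sigma^2+\eta\quad\text{on }Q.$$

4.3. *The case $\beta=0$.* Take $\eta=1/16$, and fix a prime $q$ for which (4.6) holds. Then $\rho_K(y)\le q-1/16$ on the part of $\partial Q$ where $|f|=\frac12$ or $\sigma=\sigma_1$. This part is a disc, bounded by the sphere $|f|=\frac12$, $\sigma=0$.

For large $j$ we have $\rho_{K_j}(y)\le q-1/32$ on the disc. By (b), Lemma 3.1 applies to $K_j$ with $b=q-1/32$. The map $\Psi(y)/|\Psi(y)|$ is then defined on the whole disc, so its restriction to the bounding sphere has degree $0$. That restriction is an equivariant map between spheres of dimension $2q-3$, which contradicts (BU).

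**5. The cylindrical case.** It remains to treat $\beta>0$.

5.1. *The shape of $K$.* Put $P=M^\omega$ and $W=P^\omega=\operatorname{span}M$.

LEMMA 5.1. *The subspace $P$ is a symplectic plane, $\dot\gamma\in P$ a.e., and $M$ has nonempty interior in $W$. Write $z=z_P+z_W$ according to the splitting $P\oplus W$, and let $D$ be the projection of $K$ on $P$. Then $\gamma_P$ is an orbit of $D$, every orbit of $D$ is a shift of it, and for all loops $z$,*

$$(5.1)\qquad\ell_K(z)\ge\ell_D(z_P)+\ell_M(z_W),\qquad\ell_D(z_P)=\ell_K(z_P).$$

*Proof.* For $m\in M$, (2.1) gives $\omega(m,\dot\gamma)\le0$ a.e. The integral of this function is zero, so it vanishes a.e. Hence $\dot\gamma\in P$ a.e., and $d\in P$.

Suppose that some $e\in P\cap d^\omega$ is not a multiple of $d$. Choose $e'\in d^\omega$ with $\omega(e,e')=\frac12$. The parallelogram with sides $se$ and $e'/s$ has $A=1$ and

$$\ell_M=(N_M(e')+N_M(-e'))/s.$$

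Letting $s\to\infty$ contradicts $\beta>0$. Thus $P\cap d^\omega=\mathbf Rd$, and $\dim P\le2$. Since $A(\gamma)\ne0$, $P$ is a symplectic plane. The convex set $M$ contains $0$ and spans $W$, so it has interior there.

We have $N_D=N_K$ on $P$, and $\gamma_W$ is constant. Hence $\gamma_P$ is a simple orbit of $D$. Its image is all of the closed curve $\partial D$, and Lemma 2.3 applies. Finally, convexity gives $D+\gamma_W+M\subset K$, which implies (5.1). ∎

Since $W\subset d^\omega$ and $M$ has interior in $W$, there is $r_1>0$ such that

$$(5.2)\qquad\ell_M(z_W)^2\ge\beta^2A(z_W),\qquad\ell_M(z_W)\ge r_1\|z_W\|.$$

We also have $A(z)=A(z_P)+A(z_W)$.

5.2. *A sphere which cannot be contracted.* Put

$$\mu=\min(\tfrac18,\beta^2),\qquad\eta=\mu/4,\qquad q'=q-\mu/2.$$

Applying (4.6) to the bottom, side and top of $Q$, we find

$$(5.3)\qquad\rho_K(y)\le q+\beta^2-\tfrac34\mu<q'+\beta^2\quad\text{on }\partial Q.$$

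The loop $w_P$ lies in $\mathbf Rd$, so $A(w_W)=1$. Consequently $A(y_W)=\sigma^2(1+o(1))$. From (4.5), (5.1) and (5.2),

$$\ell_D(y_P)\le q+\sigma(L-\beta)+o(1),\qquad A(y_P)=q+\tfrac12|f|^2+2\sigma L'+o(1).$$

Thus $\rho_D(y_P)\le q-\frac12|f|^2+\eta$ for large $q$. In particular,

$$(5.4)\qquad\rho_D(y_P)\le q'\quad\text{when }|f|=\tfrac12.$$

Define $\tau(z)=q'A(z_W)-\beta^2A(z_P)$. Then $\tau(y)/q=\sigma^2-\beta^2+o(1)$, so for large $q$,

$$(5.5)\qquad\tau(y)<0\text{ when }\sigma=0,\qquad\tau(y)>0\text{ when }\sigma=\sigma_1.$$

Fix a prime $q$ for which these statements hold. Let $\Psi$ be given by Lemma 3.1 for the planar body $D$, with $b=q'$. Define

$$\Theta(z)=\big(A(z_P)\Psi(z_P),\ \tau(z)\big)\in\mathbf C^{q-1}\times\mathbf R,$$

where the first entry is taken to be $0$ if $A(z_P)\le0$. This map is continuous because $\Psi$ is bounded.

LEMMA 5.2. *The map $\Theta$ has no zero at which $A>0$ and $\rho_K<q'+\beta^2$. The map $\Theta\circ y:\partial Q\to\mathbf R^{2q-1}\setminus\{0\}$ is not null-homotopic.*

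*Proof.* Suppose that $\Theta(z)=0$ and $A(z)>0$. Then $A(z_P)=q's^2$ and $A(z_W)=\beta^2s^2$ for some $s>0$, and $\Psi(z_P)=0$. Hence $\ell_D(z_P)\ge q's$, while $\ell_M(z_W)\ge\beta^2s$ by (5.2). Now (5.1) gives $\rho_K(z)\ge q'+\beta^2$.

For the second assertion, let $g(f,\sigma)$ be the first entry of $\Theta(y(f,\sigma))$. By (5.4) and (5.5), the homotopy

$$\big(g(f,s\sigma),\ s\,\tau(y(f,\sigma))+(1-s)(2\sigma-\sigma_1)\big),\qquad0\le s\le1,$$

has no zero on $\partial Q$. At $s=0$ it is a product map. Its degree is, up to sign, that of the equivariant map $g(\cdot,0)$ on the sphere $|f|=\frac12$. This is nonzero by (BU). ∎

5.3. *Completion of the proof.* We now use (b) to contract the sphere. Choose $a>0$ with

$$\max_{\partial Q}\rho_K(y)<1/a<q'+\beta^2,$$

and put

$$Y_j=\{z:\ell_{K_j}(z)\le1,\ A(z)\ge a\}.$$

For large $j$, $\Theta$ has no zero on $Y_j$, and $y/\ell_{K_j}(y)$ maps $\partial Q$ into $Y_j$. Positive rescaling preserves $\rho_K$. Lemma 5.2 therefore implies that

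$$(5.6)\qquad\Theta:Y_j\to\mathbf R^{2q-1}\setminus\{0\}\quad\text{is not null-homotopic.}$$

Let $\nu(z)$ be the diameter of the image of $z_W$. By (2.2),

$$|A(z_W)|\le\nu(z)\|z_W\|.$$

The sets $Y_j$ are uniformly bounded. We may therefore choose $\delta>0$, independently of $j$, such that $3\delta\le ar_1/8$ and

$$(5.7)\qquad z\in Y_j,\ \nu(z)\le3\delta\quad\text{imply}\quad A(z_P)\ge a/2,\ \ \tau(z)<0.$$

Consider $z\in Y_j$ with $\delta\le\nu(z)\le3\delta$, and put $s=\|z_W\|\ge\delta$. By (5.1), (5.2) and (a), we have $\ell_{K_j}(z_P)\le1-r_1s/2$ for all such $z$, once $j$ is large. The planar loop $h_0(z)=z_P/\ell_{K_j}(z_P)$ then satisfies

$$(5.8)\qquad B(z,h_0(z))\ge A(z_P)\Big(1+\frac{r_1s}2\Big)\ge A(z)-3\delta s+\frac{ar_1s}4\ge A(z)+\frac{ar_1\delta}8.$$

Since $\gamma_W$ is constant, $\nu(\gamma_j)\to0$. Fix $j\ge1/a$ so large that all the above holds and $\nu(\gamma_j)<\delta$. By (b) and (2.5), every stationary point for $K_j$ with $A\ge a$ has $\nu<\delta$. The function $\nu$ is continuous in the uniform topology, and $\nu(z^*)=\nu(z)$. Compactness and (2.3) now show that the function $G$ belonging to $K_j$ is bounded away from $0$ on

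$$S=\{z\in Y_j:\nu(z)\ge\delta\}.$$

Let $h$ be the map of Lemma 2.2 for $K_j$. On $S$, form a continuous convex combination $h_1$ of $h_0$ and $h$ which equals $h_0$ for $\nu\le2\delta$ and $h$ for $\nu\ge3\delta$. Then $\ell_{K_j}(h_1)\le1$. By (2.6) and (5.8), $B(z,h_1(z))-A(z)$ has a positive lower bound on $S$.

Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\infty)$. For a small fixed $t>0$, define

$$\Phi_1(z)=z+t\,\chi(\nu(z))\,(h_1(z)-z)$$

on $S$, and $\Phi_1(z)=z$ on the rest of $Y_j$. Expanding $A$ as in Lemma 2.2, we obtain the following properties.

(i) The segment from $z$ to $\Phi_1(z)$ lies in $Y_j$.

(ii) If $\nu(z)\ge2\delta$, then $\Phi_1$ increases $A$ by at least a fixed positive amount.

(iii) If $\nu(z)\le2\delta$, then $\nu(\Phi_1(z))\le\nu(z)$, because $h_0(z)$ lies in $P$.

Since $A$ is bounded on $Y_j$, (ii) and (iii) show that some iterate of $\Phi_1$ maps $Y_j$ into $\{\nu\le2\delta\}$. By (i), this iterate is homotopic to the identity of $Y_j$. By (5.7), $\Theta$ sends its image into the half-space $\tau<0$. This contradicts (5.6), and Theorem 2.1 is proved. ∎

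**6. Integral costs without calmness; example.** Clarke derived his periodic solution from a necessary condition for minimizing $\int_0^1L(x,\dot x)\,dt$ subject to

$$\dot x\in E(x),\qquad x(0)\in C_0,\qquad x(1)\in C_1.$$

Here $E$ is Lipschitz with nonempty compact values, $L$ is locally Lipschitz, and $C_0$, $C_1$ are closed. Put

$$H_\lambda(x,p)=\max\{p\cdot v-\lambda L(x,v):v\in E(x)\}.$$

Suppose that the problem is calm, or that $E$ is independent of $x$. Then [**3**, Theorem 5.1] gives, for any local solution, a number $\lambda\in\{0,1\}$ and an arc $p$ such that $|p(t)|+\lambda$ never vanishes and

$$(6.1)\qquad(-\dot p,\dot x)\in\partial H_\lambda(x,p),\quad p(0)\in N(C_0;x(0)),\quad-p(1)\in N(C_1;x(1)).$$

For a purely terminal cost no such hypothesis is needed [**5**]. Vinter [**17**] showed that the inclusion can fail for minimizers which are local only in the $W^{1,1}$ sense. The following example is in the spirit of his. It shows that, with an integral cost, failure can occur at a global minimizer.

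PROPOSITION 6.1. *There is a problem of the above form in $\mathbf R^3$, with $L$ a convex polynomial, whose unique global solution admits no such pair $(\lambda,p)$.*

*Proof.* On the open set $|x_1|<1$, take

$$E(x)=\{(0,\ u,\ x_1-x_1^2-(1-u^2)|x_1|):u=-1,0,1\},$$

$$L(x,v)=2v_2^2-x_1,\qquad C_0=\{x_2=x_3=0\},\qquad C_1=\{x_3\ge0\}.$$

Along a feasible arc $x_1$ is constant, and the cost is $2s-x_1$, where $s=\int u^2$. If $x_1>0$, then $x_3(1)=x_1(s-x_1)$, so feasibility forces $s\ge x_1$. It follows that $x\equiv0$ is the unique global solution.

The Hamiltonian is

$$H_\lambda=p_3(x_1-x_1^2)+\lambda x_1+\max\{|p_2|-2\lambda,\ -p_3|x_1|\}.$$

Along $x\equiv0$, (6.1) implies that $p_2\equiv0$, that $p_3$ is a nonnegative constant, and that $p_1(0)=p_1(1)=0$.

If $\lambda=1$, the second term of the maximum is the larger one near $(x(t),p(t))$. Hence $-\dot p_1\in1+[0,2p_3]$.

If $\lambda=0$, then $p(1)\ne0$ gives $p_3>0$. The maximum equals $|p_2|$ near $(x(t),p(t))$, and so $-\dot p_1=p_3$.

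In both cases $p_1$ is strictly decreasing, which contradicts its boundary values. ∎
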